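# A histogram approach to the asymptotic optimality of sample robust optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Bertsimas, Shtern and Sturt (2023), which places almost-sure asymptotic bounds on the optimal cost of a robust, sample-path approximation of multi-stage stochastic linear optimization. The original argument combines Wasserstein measure concentration, an analysis of worst-case distributions, and a convergence rate for support estimation. We replace all three by one estimate on a histogram, obtained from Hoeffding's inequality and a union bound. The theorem is proved in its original generality. The method also shows that a finite moment can replace the light-tail assumption, and that no tail assumption is needed when costs are nonnegative.

*Key words:* Multi-stage stochastic programming. Sample robust optimization. Histograms.

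## 1. Introduction

A standard way to solve a stochastic optimization problem from data is to replace the expectation by a sample average. With three or more stages, this can fail however much data is available. The first observation on a sample path may identify the whole path, and a decision rule fitted to the data can then act on knowledge of the future.

Bertsimas, Shtern and Sturt (2023), henceforth BSS, address this failure by charging a decision rule its worst cost on a small ball around each sample path. Their main result (BSS, Theorem 1) asymptotically confines the resulting optimal cost between a relaxation and a restriction of the stochastic problem. The result allows arbitrary dependence across stages, unbounded supports, integer decisions, and all measurable decision rules. Its difficulty lies in the lower bound, which must hold uniformly over this large class of rules.

The contribution of the present paper is an elementary proof of that theorem. We cut the support into cells so small that the ball around a sample path contains that path's entire cell. A decision rule then enters the analysis only through its worst cost on each occupied cell. The probability of the unoccupied cells and the error in the expected cost are both controlled by a single number, the $\ell_1$ error of the histogram, which does not depend on the rule. The whole proof consists of one short lemma on this number, one chain of inequalities, and the strong law of large numbers.

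Sections 2 and 3 recall the stochastic problem and its robust approximation. Section 4 states the theorem, the lemma behind it, and two extensions, and Section 5 concludes. Appendices A and B contain the complete proof of the theorem, and Appendix C proves the extensions.

### 1.1. Related literature

BSS derive their lower bound from a uniform inequality over measurable functions (their Theorem 2). That inequality rests on four lemmas about 1-Wasserstein balls (their Lemmas EC.1–EC.4), which invoke the concentration theorem of Fournier and Guillin (2015), a decomposition from Mohajerin Esfahani and Kuhn (2018), and the Richter–Rogosinski theorem. It also requires a separately proved rate for the support estimator of Devroye and Wise (1980), given as their Theorem 3. None of these results is used here. We do keep two elementary steps from BSS: the bound on costs in terms of the largest sample path, and the argument for the upper bound.

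We know of no other proof of the theorem. Bertsimas, McCord and Sturt (2023) extend the approach to problems with side information, again through 1-Wasserstein concentration. Bertsimas, Shtern and Sturt (2022) and Dai and Ho (2026) study two-stage problems. There, the lower bound follows from the consistency of sample average approximation, which is unavailable with more stages.

Our technique is closest to that of Xu and Mannor (2012, Theorem 1 of the arXiv version). They bound the generalization error of a learning algorithm by partitioning the sample space and comparing empirical with true cell probabilities, and we borrow this idea. Their result requires a bounded loss that varies little on occupied cells, and it has no feasibility constraints. We use a one-sided form of the comparison, which needs no regularity of the cost, and we let the occupied cells serve as the set on which feasibility is required. The multinomial estimate used in both arguments is the Bretagnolle–Huber–Carol inequality (van der Vaart and Wellner 1996, Proposition A.6.6), whose short proof we include. Partition arguments for empirical measures are much older; see Dudley (1969).

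### 1.2. Notation

We write $[K]=\{1,\dots,K\}$. The symbol $\|\cdot\|$ denotes a fixed $\ell_p$-norm with $p\in[1,\infty]$, and $\|\cdot\|_*$ denotes its dual. Optimal costs are infima in $[-\infty,\infty]$, with $\inf\emptyset=\infty$. As in BSS, an expectation equals $\infty$ whenever the positive part of the integrand is not integrable. Probabilities over the data are denoted by $\mathbb P^\infty$.

Besides Markov's inequality and the Borel–Cantelli lemma, we use two classical facts about the average $\bar Y_N$ of $N$ independent copies of a random variable $Y$.

- *Hoeffding's inequality* (Hoeffding 1963). If $|Y|\le1$ and $\delta>0$, then $\bar Y_N-\mathbb E[Y]>\delta$ with probability at most $e^{-N\delta^2/2}$.
- *The strong law of large numbers.* If $\mathbb E[\max\{Y,0\}]<\infty$, then $\bar Y_N\to\mathbb E[Y]\in[-\infty,\infty)$ almost surely.

## 2. Problem Setting

Let $\boldsymbol\xi=(\boldsymbol\xi_1,\dots,\boldsymbol\xi_T)\in\mathbb R^d$ be a stochastic process with distribution $\mathbb P$ and support $S$. A decision rule $\mathbf x=(\mathbf x_1,\dots,\mathbf x_T)$ consists of measurable functions $\mathbf x_t$ of the first $t-1$ observations, with values in $\mathbb R^{n_t-p_t}\times\mathbb Z^{p_t}$. The set of all decision rules is $\mathcal X$.

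The problem data are affine functions $\mathbf c_t(\cdot)$, $\mathbf A_t(\cdot)$ and $\mathbf b(\cdot)$. The cost of $\mathbf x$ along a path $\boldsymbol\zeta\in\mathbb R^d$ is

$$f_{\mathbf x}(\boldsymbol\zeta):=\sum_{t=1}^T\mathbf c_t(\boldsymbol\zeta)\cdot\mathbf x_t(\boldsymbol\zeta_1,\dots,\boldsymbol\zeta_{t-1}).$$

We call $\mathbf x$ *feasible on* a set $Z$ if

$$\sum_{t=1}^T\mathbf A_t(\boldsymbol\zeta)\,\mathbf x_t(\boldsymbol\zeta_1,\dots,\boldsymbol\zeta_{t-1})\le\mathbf b(\boldsymbol\zeta)\qquad\forall\boldsymbol\zeta\in Z.$$

The multi-stage stochastic linear optimization problem is

$$J^*:=\inf\big\{\mathbb E[f_{\mathbf x}(\boldsymbol\xi)]:\ \mathbf x\in\mathcal X\text{ is feasible on a set of probability one}\big\}.\tag{1}$$

Neither $\mathbb P$ nor $S$ is known. The decision maker is given a convex set $\Xi\supseteq S$ and independent sample paths $\hat{\boldsymbol\xi}^1,\hat{\boldsymbol\xi}^2,\dots$ drawn from $\mathbb P$.

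## 3. The Robust Approach of Bertsimas, Shtern and Sturt

For a radius $\epsilon_N>0$, define the uncertainty sets and their union by

$$\mathcal U_N^j:=\{\boldsymbol\zeta\in\Xi:\|\boldsymbol\zeta-\hat{\boldsymbol\xi}^j\|\le\epsilon_N\},\qquad S_N:=\bigcup_{j=1}^N\mathcal U_N^j.$$

Sample robust optimization approximates Problem (1) by

$$\widehat J_N:=\inf\Big\{\frac1N\sum_{j=1}^N\sup_{\boldsymbol\zeta\in\mathcal U_N^j}f_{\mathbf x}(\boldsymbol\zeta):\ \mathbf x\in\mathcal X\text{ is feasible on }S_N\Big\}.\tag{2}$$

## 4. Asymptotic Optimality

We now turn to the behavior of $\widehat J_N$ for large $N$. Section 4.1 lists the hypotheses, Section 4.2 states the theorem and our key lemma, and Section 4.3 gives two settings in which the hypotheses can be relaxed.

### 4.1. Assumptions

The three assumptions are those of BSS. They concern the tail of the distribution, the radius, and the size of near-optimal decisions.

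**Assumption 1.** *For some $a>1$, the quantity $b:=\mathbb E[\exp(\|\boldsymbol\xi\|^a)]$ is finite.*

**Assumption 2.** *For some $\kappa>0$, the radius is $\epsilon_N=\kappa N^{-1/\max\{3,d+1\}}$.*

**Assumption 3.** *For some $L\ge0$ and every $N$, the infimum in (2) is unchanged when restricted to rules satisfying*

$$\sup_{\boldsymbol\zeta\in S_N}\|\mathbf x_t(\boldsymbol\zeta_1,\dots,\boldsymbol\zeta_{t-1})\|\le\sup_{\boldsymbol\zeta\in S_N}L(1+\|\boldsymbol\zeta\|)\qquad\forall t\in[T].\tag{3}$$

### 4.2. Main result

The lower bound comes from a relaxation of Problem (1) in which an event of probability at most $\rho>0$ may be discarded:

$$\underline J_\rho:=\inf\Big\{\mathbb E\big[f_{\mathbf x}(\boldsymbol\xi)\,\mathbb I\{\boldsymbol\xi\in\tilde S\}\big]:\ \tilde S\subseteq\Xi,\ \ \mathbb P(\boldsymbol\xi\in\tilde S)\ge1-\rho,\ \ \mathbf x\in\mathcal X\text{ is feasible on }\tilde S\Big\}.$$

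The upper bound comes from a restriction in which feasibility is required near the support and the cost is replaced by its local supremum. Let $f^\epsilon_{\mathbf x}(\boldsymbol\xi):=\sup\{f_{\mathbf x}(\boldsymbol\zeta):\boldsymbol\zeta\in\Xi,\ \|\boldsymbol\zeta-\boldsymbol\xi\|\le\epsilon\}$, and define¹

$$\bar J_\rho:=\inf\Big\{\lim_{\epsilon\downarrow0}\mathbb E[f^\epsilon_{\mathbf x}(\boldsymbol\xi)]:\ \mathbf x\in\mathcal X\text{ is feasible on }\{\boldsymbol\zeta\in\Xi:\operatorname{dist}(\boldsymbol\zeta,S)\le\rho\}\Big\}.$$

Both quantities are monotone in $\rho$, so $\underline J:=\lim_{\rho\downarrow0}\underline J_\rho$ and $\bar J:=\lim_{\rho\downarrow0}\bar J_\rho$ exist in $[-\infty,\infty]$.

**Theorem 1 (BSS, Theorem 1).** *Under Assumptions 1–3, with probability one,*

$$\underline J\le\liminf_{N\to\infty}\widehat J_N\le\limsup_{N\to\infty}\widehat J_N\le\bar J.$$

*Proof.* The proof is given in Appendix A. □

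Our argument rests on the following histogram. For $N\ge3$, set $r:=\log N$ and tile $\mathbb R^d$ by a grid of half-open cubes of side $\epsilon_N/d$. Let $C_1,\dots,C_K$ be the nonempty intersections of these cubes with $\{\boldsymbol\zeta\in S:\|\boldsymbol\zeta\|\le r\}$, and let $C_0$ be the rest of $\mathbb R^d$. These *cells* are Borel sets that depend on $N$ but not on the data. Counting the cubes that meet $[-r,r]^d$ gives

$$K\le(2dr/\epsilon_N+2)^d.\tag{4}$$

Each of $C_1,\dots,C_K$ lies in $\Xi$ and has diameter at most $\epsilon_N$. Hence, for all $j\in[N]$ and $k\in[K]$,

$$\hat{\boldsymbol\xi}^j\in C_k\quad\Longrightarrow\quad C_k\subseteq\mathcal U_N^j.\tag{5}$$

Let $p_k:=\mathbb P(\boldsymbol\xi\in C_k)$, let $\hat p_k$ be the fraction of the first $N$ sample paths that lie in $C_k$, and put

$$\Delta_N:=\sum_{k=0}^K|\hat p_k-p_k|.$$

**Lemma 1.** *Under Assumptions 1 and 2, with probability one, $\hat p_0=0$ and $\Delta_N\le r^{-3}$ for all sufficiently large $N$.*

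*Proof.* The proof is given in Appendix B. □

The exponent is chosen because Assumption 3 keeps costs of order $r^2$. Replacing $p_k$ by $\hat p_k$ then changes an expected cost by only $O(1/r)$.

> ¹ As in BSS, this definition presupposes that $f_{\mathbf x}^\epsilon$ is measurable. To avoid that presupposition, one can define $f^\epsilon_{\mathbf x}$ with open balls, which makes it lower semicontinuous. This changes neither the limit as $\epsilon\downarrow0$ nor our proof.

### 4.3. Cases where the assumptions can be weakened

The same histogram gives two extensions, neither of which is needed for Theorem 1.

**Proposition 1.** *Let $\epsilon_N>0$ and $\epsilon_N\to0$. The conclusion of Theorem 1 holds in each of the following cases.*

*(a) Assumption 3 holds and, for some $q>0$, we have $\mathbb E[\|\boldsymbol\xi\|^q]<\infty$ and $N^{1-(d+6)/q}\epsilon_N^d\to\infty$.*

*(b) We have $N\epsilon_N^d\to\infty$, and $f_{\mathbf x}(\boldsymbol\zeta)\ge0$ whenever $\boldsymbol\zeta\in\Xi$ and $\mathbf x\in\mathcal X$ is feasible on $\{\boldsymbol\zeta\}$.*

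*Proof.* The proof is given in Appendix C. □

With the radius of Assumption 2, case (a) applies as soon as $\boldsymbol\xi$ has a finite moment of order $q>(d+1)(d+6)$. This admits exponential and lognormal distributions, which violate Assumption 1. Case (b) applies to every distribution and does not use Assumption 3.

## 5. Conclusion

We have shown that the convergence theorem for multi-stage sample robust optimization follows from the accuracy of a histogram whose cells fit inside the uncertainty sets. The proof also explains why robustness prevents overfitting. However irregular a decision rule may be, it must pay its worst cost on each occupied cell, and there are far fewer cells than sample paths.

## References

Dimitris Bertsimas, Christopher McCord, and Bradley Sturt. Dynamic optimization with side information. *European Journal of Operational Research*, 304(2):634–651, 2023.

Dimitris Bertsimas, Shimrit Shtern, and Bradley Sturt. Two-stage sample robust optimization. *Operations Research*, 70(1):624–640, 2022.

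Dimitris Bertsimas, Shimrit Shtern, and Bradley Sturt. A data-driven approach to multi-stage stochastic linear optimization. *Management Science*, 69(1):51–74, 2023.

Ling Dai and Chin Pang Ho. When is two-stage sample robust optimization asymptotically optimal? A simple perspective. arXiv:2608.22999, 2026.

Luc Devroye and Gary L. Wise. Detection of abnormal behavior via nonparametric estimation of the support. *SIAM Journal on Applied Mathematics*, 38(3):480–488, 1980.

Richard M. Dudley. The speed of mean Glivenko–Cantelli convergence. *Annals of Mathematical Statistics*, 40(1):40–50, 1969.

Nicolas Fournier and Arnaud Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. *Probability Theory and Related Fields*, 162(3–4):707–738, 2015.

Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

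Peyman Mohajerin Esfahani and Daniel Kuhn. Data-driven distributionally robust optimization using the Wasserstein metric: Performance guarantees and tractable reformulations. *Mathematical Programming*, 171(1):115–166, 2018.

Aad W. van der Vaart and Jon A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

Huan Xu and Shie Mannor. Robustness and generalization. *Machine Learning*, 86(3):391–423, 2012. arXiv:1005.2243.

## Appendix A: Proof of Theorem 1 from Section 4.2

We treat the two bounds in turn, starting with the lower bound.

**Theorem 1A.** *Under Assumptions 1–3, $\underline J\le\liminf_{N\to\infty}\widehat J_N$ with probability one.*

*Proof.* Fix a data sequence for which the conclusion of Lemma 1 holds, and take $N\ge3$ so large that $\hat p_0=0$, $\Delta_N\le r^{-3}$ and $\epsilon_N\le1$. Let $\mathbf x$ be any rule that is feasible on $S_N$ and satisfies (3).

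Since $\hat p_0=0$, every $\boldsymbol\zeta\in S_N$ satisfies $1+\|\boldsymbol\zeta\|\le1+r+\epsilon_N\le3r$. Since the $\mathbf c_t$ are affine, there is a constant $\lambda$ with $\|\mathbf c_t(\boldsymbol\zeta)\|_*\le\lambda(1+\|\boldsymbol\zeta\|)$ for all $t$ and $\boldsymbol\zeta$. Together with (3), this gives

$$|f_{\mathbf x}|\le Br^2\ \text{ on }S_N,\qquad\text{where }B:=9T\lambda L.\tag{6}$$

Let $I:=\{k:\hat p_k>0\}\subseteq[K]$ index the occupied cells, and let $\tilde S:=\bigcup_{k\in I}C_k$. By (5), we have $\tilde S\subseteq S_N$, so $\mathbf x$ is feasible on $\tilde S$. Moreover,

$$\mathbb P(\boldsymbol\xi\notin\tilde S)=\sum_{k\notin I}p_k=\sum_{k\notin I}|\hat p_k-p_k|\le r^{-3}.$$

Thus $(\mathbf x,\tilde S)$ is admissible in the definition of $\underline J_{r^{-3}}$. Writing $m_k:=\sup_{C_k}f_{\mathbf x}$, we obtain

$$\begin{aligned}
\underline J_{r^{-3}}\ \le\ \mathbb E\big[f_{\mathbf x}(\boldsymbol\xi)\,\mathbb I\{\boldsymbol\xi\in\tilde S\}\big]
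\ &\le\ \sum_{k\in I}p_km_k\\
&\le\ \sum_{k\in I}\hat p_km_k+Br^2\Delta_N
\ \le\ \frac1N\sum_{j=1}^N\sup_{\mathcal U_N^j}f_{\mathbf x}+\frac Br.
\end{aligned}\tag{7}$$

The second inequality bounds $f_{\mathbf x}$ by $m_k$ on $C_k$. The third uses $|m_k|\le Br^2$, from (6). The fourth uses $\Delta_N\le r^{-3}$ and (5): each of the $N\hat p_k$ sample paths $\hat{\boldsymbol\xi}^j$ in $C_k$ satisfies $m_k\le\sup_{\mathcal U_N^j}f_{\mathbf x}$.

By Assumption 3, taking the infimum over $\mathbf x$ in (7) yields $\underline J_{r^{-3}}\le\widehat J_N+B/r$. Letting $N\to\infty$, so that $r\to\infty$, proves the claim. □

The upper bound follows the argument of BSS.

**Theorem 1B.** *If $\epsilon_N\to0$, then $\limsup_{N\to\infty}\widehat J_N\le\bar J$ with probability one.*

*Proof.* We may assume that $\bar J<\infty$. Fix a rational number $\gamma>\bar J$. By the definition of $\bar J$, there exist $\epsilon>0$ and a rule $\mathbf x$ such that $\mathbf x$ is feasible on $\{\boldsymbol\zeta\in\Xi:\operatorname{dist}(\boldsymbol\zeta,S)\le\epsilon\}$ and $\mathbb E[f_{\mathbf x}^\epsilon(\boldsymbol\xi)]<\gamma$. Almost surely, all sample paths lie in $S$. Once $\epsilon_N<\epsilon$, the rule $\mathbf x$ is therefore feasible on $S_N$, and

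$$\widehat J_N\le\frac1N\sum_{j=1}^Nf^\epsilon_{\mathbf x}(\hat{\boldsymbol\xi}^j).$$

By the strong law of large numbers, the right side converges almost surely to $\mathbb E[f^\epsilon_{\mathbf x}(\boldsymbol\xi)]<\gamma$. Intersecting these events over the countably many choices of $\gamma$ proves the claim. □

## Appendix B: Proof of Lemma 1 from Section 4.2

**Lemma 1.** *Under Assumptions 1 and 2, with probability one, $\hat p_0=0$ and $\Delta_N\le r^{-3}$ for all sufficiently large $N$.*

*Proof.* By the Borel–Cantelli lemma, it suffices to show that both failure probabilities are summable in $N$. The union bound and Markov's inequality give

$$\mathbb P^\infty(\hat p_0>0)\le N\,\mathbb P(\|\boldsymbol\xi\|>r)\le Nb\,e^{-(\log N)^a},$$

which is summable because $a>1$.

Next, $\Delta_N$ is the maximum of $\sum_{k=0}^K\sigma_k(\hat p_k-p_k)$ over $\boldsymbol\sigma\in\{-1,1\}^{K+1}$. For fixed $\boldsymbol\sigma$, this sum is an average of $N$ i.i.d. variables with values $\pm1$, minus their mean. Hoeffding's inequality and the union bound therefore give

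$$\mathbb P^\infty(\Delta_N>\delta)\le2^{K+1}e^{-N\delta^2/2}\qquad\forall\delta>0.\tag{8}$$

Assumption 2 implies $\epsilon_N\ge\kappa N^{-1/(d+1)}$, so (4) gives $K=O(r^dN^{d/(d+1)})=o(N/r^6)$. With $\delta=r^{-3}$, the right side of (8) is thus at most $\exp(-N/(4r^6))$ for large $N$, which is summable. □

The proof of Theorem 1 is now complete.

**Remark 1.** The same estimates recover the uniform inequality in Theorem 2 of BSS. Suppose that $\hat p_0=0$, and let $f$ be measurable and bounded on $S_N$. Repeating the comparison in (7) and using $\mathbb P(\boldsymbol\xi\in S_N\setminus\tilde S)\le\Delta_N$ gives

$$\mathbb E\big[f(\boldsymbol\xi)\,\mathbb I\{\boldsymbol\xi\in S_N\}\big]\le\frac1N\sum_{j=1}^N\sup_{\mathcal U_N^j}f+2\Delta_N\sup_{S_N}|f|.$$

Their statement has $M_N:=N^{-1/((d+1)(d+2))}\log N$ in place of $2\Delta_N$. Since $K=o(NM_N^2)$ and $NM_N^2\ge N^{2/3}$, the bound (8) with $\delta=M_N/2$ is summable. Hence, almost surely, $2\Delta_N\le M_N$ for all large $N$. □

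## Appendix C: Proof of Proposition 1 from Section 4.3

Theorem 1B supplies the upper bound in both cases. For the lower bound we change the truncation radius $r$, noting that (4), (5) and (8) hold for any deterministic choice of $r$. We work on the almost-sure event that all sample paths lie in $S$.

*Proof of (a).* Take $r:=N^{1/q}$. Since $\sum_{j\ge1}\mathbb P(\|\boldsymbol\xi\|^q>j)\le\mathbb E[\|\boldsymbol\xi\|^q]<\infty$, almost surely $\|\hat{\boldsymbol\xi}^j\|\le j^{1/q}$ for all but finitely many $j$. Hence $\hat p_0=0$ for all large $N$.

The condition on the radius gives $K=O(r^d/\epsilon_N^d)=o(N/r^6)$. It also forces $q>d+6$, so $N/r^6$ is a positive power of $N$. The bound (8) with $\delta=r^{-3}$ is therefore summable, and the conclusion of Lemma 1 holds for this $r$. The proof of Theorem 1A now applies unchanged. □

*Proof of (b).* Fix $\eta\in(0,1/2)$, and take $r$ to be a constant so large that $p_0\le\eta$. Then $K=O(\epsilon_N^{-d})=o(N)$. By (8) and the Borel–Cantelli lemma, almost surely $\Delta_N\le\eta^2$ for all large $N$. For such $N$, let

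$$I:=\{k\in[K]:\hat p_k>(1-\eta)p_k\},\qquad\tilde S:=\bigcup_{k\in I}C_k.$$

The cells indexed by $I$ are occupied, so $\tilde S\subseteq S_N$ by (5). Every $k\in[K]\setminus I$ satisfies $\eta p_k\le p_k-\hat p_k$, so

$$\mathbb P(\boldsymbol\xi\notin\tilde S)\le p_0+\Delta_N/\eta\le2\eta.$$

Let $\mathbf x$ be feasible on $S_N$ with a finite objective value in (2), and put $m_k:=\sup_{C_k}f_{\mathbf x}$. Then

$$(1-\eta)\,\underline J_{2\eta}\le(1-\eta)\sum_{k\in I}p_km_k\le\sum_{k\in I}\hat p_km_k\le\frac1N\sum_{j=1}^N\sup_{\mathcal U^j_N}f_{\mathbf x}.$$

The first inequality holds because $(\mathbf x,\tilde S)$ is admissible for $\underline J_{2\eta}$. The second uses the definition of $I$ and $m_k\ge0$. The third uses (5), together with the fact that sample paths outside $\tilde S$ contribute nonnegative terms.

Taking the infimum over $\mathbf x$ gives $\liminf_{N\to\infty}\widehat J_N\ge(1-\eta)\underline J_{2\eta}$ almost surely. Letting $\eta\downarrow0$ along a sequence completes the proof. □
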